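# Minimum Leakage and a Key-Rank Criterion for Deterministic Source Encryption under General Side-Channel Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic encryption of one message against an adversary who knows the cipher, observes the key through a side channel, and stores $\ell$ nats of the observation before seeing the ciphertext. The key and the observation may have any joint distribution on finite sets. Leakage is measured by the maximum mutual information criterion of Oohama and Santoso. At every positive rate below the entropy limit of the key, we determine the smallest leakage of any cipher up to a vanishing additive error. This gives a necessary and sufficient condition for secure transmission, apart from the boundary rates. Besides the entropy limit, the condition requires that the key be unlikely to lie near the top of the adversary's ranked list of candidates. If the observation determines the key, the smallest leakage is $\log\ell-\log\log\ell+o(1)$. It follows that the rate region stated by Oohama and Santoso for memoryless side channels is correct, up to its boundary, when $H(K|Z)>0$, and that no positive rate is secure when $H(K|Z)=0$.

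## I. Introduction

A device that holds a secret key reveals something about it through power consumption, radiation or timing. A designer would like to know for which such side channels a secure cipher exists, and how much must leak when none does.

Oohama and Santoso [1] proposed a framework for this question. The adversary compresses a side-channel observation $Z^n$ of the key $K^n$ to rate $R_{\mathcal A}$. Leakage is the conditional mutual information between plaintext and ciphertext, maximized over the compression and the plaintext distribution. For memoryless $(K^n,Z^n)$, they state that the secure rates are those between the source entropy and

$$R_{\rm AKW}(R_{\mathcal A}):=\min\{H(K|U):\ U\leftrightarrow Z\leftrightarrow K,\ I(Z;U)\le R_{\mathcal A}\}.$$

This is the rate function of the one helper problem [3], [4]. Their work builds on [2], [5], [6], and is continued in [7] and, without a side channel, in [8].

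Two things remain open. First, the framework is intended for every side channel, but the theorem treats only memoryless ones. Second, its direct part has a gap. The definition lets the adversary choose the compression after the cipher. The proof, which goes back to Lemma 8 of the preprint of [2], selects the cipher with the compression held fixed.

We solve the problem, with the quantifiers in the stated order, for arbitrary finite-alphabet side channels. Our results are the following.

1. At positive rates below an entropy limit $R^*$, the minimum leakage is $\Lambda+o(1)$. Here $\Lambda$ is a mutual information maximized under a budget on a sum of divergences, and it involves neither the cipher nor the rate. Every deterministic cipher leaks this much, and a cipher made of random permutations leaks no more.
2. Apart from the two boundary rates, secure transmission is possible if and only if the rate lies between the source entropy and $R^*$, and
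$$\max_{1\le g\le \ell}\ \Pr\{\text{key rank}\le g\}\,\log\frac{e\ell}{g}\to0,\qquad \ell=nR_{\mathcal A}.$$
The probability appearing here is the success rate of order $g$, a standard measure in the evaluation of devices [9].
3. For a memoryless side channel with $H(K|Z)=0$ and a rate $0<R<H(K)-R_{\mathcal A}$, the minimum leakage is $\log n-\log\log n+\log R_{\mathcal A}+o(1)$. Hence Theorem 4 of [1] is false for such channels. For $H(K|Z)>0$ we prove it, up to the boundary.

Our optimal cipher is not explicit. We do not treat key reuse or quantum storage.

Several earlier ideas are close to ours. It is folklore that one bit of arbitrary key leakage lets an adversary distinguish two plaintexts under a deterministic cipher. The scale $\log\ell$ is familiar from the seed length of extractors [10], [11] and from two-source extractors [12]. Plaintext entropy is known to help secrecy [13]. A fixed random hash function is known to work against a class of adversaries small enough for a union bound [14], [15]. Our class is too large for that, so we take the union bound over tests and handle all compressions at once by convex concentration [18]. Our attack stores a lossy lookup table, in the spirit of Bloomier filters [16], and selects it by rejection sampling as in [17]. To our knowledge, the formula $\Lambda$, the two matching bounds and the key-rank criterion are new.

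## II. Problem Formulation

### A. Preliminaries

All alphabets are finite and all logarithms are natural. We write $[N]=\{1,\dots,N\}$. The symbols $h_2$, $D$ and $d_{\rm V}$ denote binary entropy, divergence and total variation distance. Pinsker's inequality reads $d_{\rm V}\le\sqrt{D/2}$.

### B. Basic System Description

*Key and side channel:* The key $K\in\mathcal K$ and the observation $Z\in\mathcal Z$ have an arbitrary joint distribution $p_{KZ}$. Each stands for a whole block.

*Encryption:* A *cipher* on $N$ plaintexts is a family $\Phi=\{\Phi_k\}_{k\in\mathcal K}$ of injective maps from $[N]$ to a set $\mathcal C$. The plaintext $X$ has a distribution $\pi$ and is independent of $(K,Z)$. The ciphertext is $C=\Phi_K(X)$.

*Side-channel attacks:* The adversary knows $\Phi$ and chooses a map $\varphi:\mathcal Z\to\mathcal M$ with $|\mathcal M|\le e^{\ell}$. It stores $M=\varphi(Z)$ and later observes $C$.

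### C. Security Criterion and Problem Set Up

**Definition 1.** The leakage of a cipher and the minimum leakage are

$$\Delta(\Phi):=\max_{\varphi,\pi}I(X;C|M),\qquad \Delta^*(N,\ell):=\inf_\Phi\Delta(\Phi).$$

For asymptotic statements, let $\{(K^{(n)},Z^{(n)})\}_{n\ge1}$ be any sequence of keys and observations, and let $\ell=nR_{\mathcal A}$ with $R_{\mathcal A}>0$. A subscript $n$ marks quantities computed for the $n$th pair. The source $S^n$ is memoryless with $H(S)>0$ and is independent of that pair.

As in [1], a source encryption system must decrypt correctly on a set $\mathcal D$ of source sequences that does not depend on the key. Put $N_n=|\mathcal D|$. The error probability is $\Pr\{S^n\notin\mathcal D\}$, and the leakage is maximized over all distributions on source sequences.

Restricting a system to $\mathcal D$ gives a cipher with no larger leakage. Conversely, a source code followed by a cipher made of permutations is a system with the leakage of that cipher. It therefore suffices to study ciphers.

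**Definition 2.** A rate $R$ is *$(\varepsilon,\delta)$-admissible* under $R_{\mathcal A}$ if there are systems with $\frac1n\log N_n\to R$ that have leakage at most $\varepsilon$ and error probability at most $\delta$ for all large $n$. It is *reliable and secure* if this holds for all $\varepsilon>0$ and $\delta\in(0,1)$.

## III. Direct Coding Theorem

### A. Several Definitions

The entropy left in the key after compression is described by

$$\Theta(h):=\max_\varphi\Pr\{p_{K|M}(K|M)>e^{-h}\},\qquad R^*:=\sup\{R\ge0:\ n\,\Theta_n(nR)\to0\}.$$

The next definition introduces our main quantity.

**Definition 3.** Let $\pi$ be a distribution on any finite set. An *ideal attack with budget $\ell$* consists of distributions $Q_z$ and $V_{zkx}$ on a finite set $\mathcal Y$ such that

$$\sum_{k}\sum_{x}D(V_{zkx}\|Q_z)\le\ell\qquad\text{for every }z.\tag{1}$$

Its output $Y$ is drawn from $V_{ZKX}$. We set

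$$\Lambda_\pi(\ell):=\sup I(X;Y|Z),\qquad \Lambda(\ell):=\sup_\pi\Lambda_\pi(\ell),$$

where the first supremum is over ideal attacks.

The sum in (1) is not weighted by the probabilities of $k$ and $x$. One may think of $Y$ as a label attached to the ciphertext. Labels have distribution $Q_z$ by default, and the adversary pays for every pair $(k,x)$ whose label it biases.

The *key rank* $G$ is the position of $K$ when the keys are listed in decreasing order of $p(\cdot|Z)$, with ties broken in a fixed way. Set

$$\rho(g):=\Pr\{G\le g\},\qquad \Psi(\ell):=\max_{1\le g\le\ell}\rho(g)\log\frac{e\ell}{g}.$$

Maxima over $g$ are taken over integers.

**Property 1.** Let $\ell\ge1$.

a) For $t\ge1$, $\Lambda_\pi(t\ell)\le t\Lambda_\pi(\ell)$.

b) $\Lambda_\pi(\ell)\le\ell\,\rho(1)\max_x\pi(x)$.

c) For $0<\gamma\le1$,
$$\Lambda(\ell)\le\gamma+h_2\big(\min\{\rho(\ell/\gamma),\tfrac12\}\big)+\max_{1\le g\le\ell/\gamma}\rho(g)\log\frac{\ell}{\gamma g}.$$
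In particular, $\Lambda(\ell)\le\log\ell+2$.

d) If integers $g\ge1$ and $L\ge2$ satisfy $gL\log L\le\ell$, then
$$\Lambda(\ell)\ge\max\big\{\rho(g)\log L-h_2(\rho(g)),\ \tfrac12\rho(g)^2\big\}.$$

**Property 2.** Let $\ell\ge1$, and write $\Lambda=\Lambda(\ell)$ and $\Psi=\Psi(\ell)$.

a) $\Psi-\log(1+\Psi)-4\le\Lambda\le\Psi+2$.

b) Along any sequence of side channels with $\ell\to\infty$, we have $\Lambda\to0$ if and only if $\Psi\to0$.

c) If $Z$ determines $K$, then $\Lambda=\log\ell-\log\log\ell+o(1)$ as $\ell\to\infty$, uniformly in $p_{KZ}$.

These properties are proved in Appendices A and B.

### B. Coding Scheme and Security Analysis

Let $\Phi_k$, $k\in\mathcal K$, be independent uniformly random permutations of $[N]$. They are drawn once and made public. Let $u$ be the uniform distribution on $[N]$, and set

$$\nu:=\ell+\log N,\quad \eta:=\nu^{-2},\quad L:=\lceil\nu^5\rceil,$$
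$$\ell':=\ell+4\log\nu+1,\quad h:=\log N+11\log\nu.$$

Throughout, $\ell_0$ is a sufficiently large absolute constant. The next proposition says that every attack on this cipher is close to an ideal attack.

**Proposition 1.** Let $\ell\ge\ell_0$ and $N\ge\ell^{14}$, and fix $p_{KZ}$. With probability at least $1-e^{-N}$, the cipher has the following property. For every $\varphi$ and every set $\mathcal P$ of $L$ plaintexts, there is an ideal attack on $\mathcal P$ with budget $\ell'$ and $Q_z=u$ such that

$$d_{\rm V}\big((M,\Phi_K(x)),(M,Y_x)\big)\le\tau_0:=\Theta(h)+5\eta\qquad\text{for all }x\in\mathcal P,$$

where $Y_x$ is drawn from $V_{ZKx}$.

The proof is in Appendix C.

**Theorem 1.** Let $\ell\ge\ell_0$ and $N\ge\ell^{14}$, and fix $p_{KZ}$. Suppose that $\tau:=2\Theta(h)+11\eta\le\frac12$. With probability at least $1-e^{-N}$, the cipher satisfies

$$I(X;C|M)\le\Lambda_\pi(\ell')+\tau\log N+h_2(\tau)$$

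simultaneously for all $\varphi$ and $\pi$.

*Proof:* We use the following elementary fact. If $d_i\ge0$, $0\le w_i\le1/L$ and $\sum_iw_i\le1$, then

$$\sum_iw_id_i\le\frac1L\max_{|\mathcal J|\le L}\sum_{i\in\mathcal J}d_i.\tag{2}$$

Since $\ell'\le2\nu$, we also have $\sqrt{\ell'/(2L)}\le\eta$.

Take a cipher as in Proposition 1 and fix $\varphi$. Let $d_x$ be the distance of $(M,\Phi_K(x))$ from $p_M\times u$. For any set $\mathcal P$ of $L$ plaintexts,

$$\frac1L\sum_{x\in\mathcal P}d_x\overset{\rm(a)}\le\tau_0+\frac1L\sum_{x\in\mathcal P}{\rm E}\,d_{\rm V}(V_{ZKx},u)\overset{\rm(b)}\le\tau_0+\sqrt{\frac{\ell'}{2L}}\le\tau_0+\eta.\tag{3}$$

Step (a) uses Proposition 1. Step (b) uses the inequalities of Pinsker and Jensen together with the budget.

Given $\pi$, let $\mathcal P$ consist of the $L$ most likely plaintexts. Take the ideal attack for $\mathcal P$ and extend it at no cost by $V_{zkx}=u$ for $x\notin\mathcal P$. Outside $\mathcal P$ we have $\pi(x)\le1/L$. By (2) and (3), the distance between $(X,M,C)$ and $(X,M,Y)$ is at most $2\tau_0+\eta=\tau$.

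Couple $C$ and $Y$ given $(X,M)$ so that $\Pr\{C\ne Y\}\le\tau$. Then

$$I(X;C|M)\le I(X;Y|M)+H(C|Y)\le I(X;Y|Z)+\tau\log N+h_2(\tau).$$

The last step uses the independence of $X$ and $Z$, and Fano's inequality. ∎

## IV. Converse Theorem

### A. Two Lower Bounds

The first bound below says that every cipher admits the ideal attacks. The second is an information-spectrum form of [1, Proposition 1 b)].

**Theorem 2.** For every $p_{KZ}$ and every cipher $\Phi$ on $N$ plaintexts, the following hold.

a) If $\ell\ge\ell_0$ and $N\ge\ell^{14}$, then $\Delta(\Phi)\ge\Lambda(\ell)-\ell^{-1/4}$.

b) For $s>0$ and $\theta=\Theta(\log N-s)$, we have $\Delta(\Phi)\ge s\theta-h_2(\theta)$.

The proof is in Appendix D.

### B. Necessary and Sufficient Condition

Theorems 1 and 2 together give our main result.

**Theorem 3.** Consider any sequence of finite-alphabet side channels and any $R_{\mathcal A}>0$.

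a) If $\frac1n\log N_n\to R$ and $0<R<R^*$, then
$$\Delta_n^*(N_n,nR_{\mathcal A})-\Lambda_n(nR_{\mathcal A})\to0.$$

b) Put $\bar\Lambda=\limsup_n\Lambda_n(nR_{\mathcal A})$ and let $\delta\in(0,1)$. If $\varepsilon>\bar\Lambda$, every $R\in(H(S),R^*)$ is $(\varepsilon,\delta)$-admissible. If $\varepsilon<\bar\Lambda$, no rate is.

c) If $H(S)<R<R^*$ and $\Psi_n(nR_{\mathcal A})\to0$, then $R$ is reliable and secure. If $R$ is reliable and secure, then $H(S)\le R\le R^*$ and $\Psi_n(nR_{\mathcal A})\to0$.

*Proof:* For $R<R^*$ we have $\tau=o(1/n)$ in Theorem 1. Property 1 a) and c) give $\Lambda(\ell')\le\Lambda(\ell)+O(n^{-1}\log^2n)$. With Theorem 2 a), this proves a).

By the source coding theorem and its strong converse, reliability is possible for $R>H(S)$ and requires $R\ge H(S)>0$. Theorem 2 a) applies at every positive rate. Hence b) follows from a).

By b) and Property 2 b), part c) only requires us to exclude $R>R^*$. Choose $R'\in(R^*,R)$. There is $c>0$ such that $\Theta_n(nR')\ge c/n$ for infinitely many $n$. Apply Theorem 2 b) with $s=\log N_n-nR'$, and use $h_2(\theta)\le\theta\log(e/\theta)$. Every sequence of ciphers of rate $R$ then has $\limsup_n\Delta\ge c(R-R')>0$. ∎

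### C. Memoryless and Almost Noiseless Side Channels

**Corollary 1.** Let $(K^n,Z^n)$ be memoryless, let $R_{\mathcal A}>0$, and fix any $\varepsilon>0$ and $\delta\in(0,1)$. Then $R^*=R_{\rm AKW}(R_{\mathcal A})$, and the following hold.

a) If $H(K|Z)>0$, every rate in $(H(S),R^*)$ is $(\varepsilon,\delta)$-admissible, and no rate outside $[H(S),R^*]$ is.

b) If $H(K|Z)=0$, no rate is $(\varepsilon,\delta)$-admissible. At rates $0<R<H(K)-R_{\mathcal A}$,
$$\Delta_n^*=\log n-\log\log n+\log R_{\mathcal A}+o(1).$$

The next corollary locates the transition between these two cases for bit-flip noise.

**Corollary 2.** Let $K^n$ be uniform on $\{0,1\}^n$, and fix $b\in\mathbb R$. Let $Z^n$ be its output through a binary symmetric channel with crossover probability $(\log\log n+b)/n$. If $R,R_{\mathcal A}>0$ and $R+R_{\mathcal A}<\log2$, then $\Delta_n^*\to e^{-b}$.

Both corollaries are proved in Appendix E. In Corollary 2, an expected $\log\log n$ flipped bits marks the onset of secrecy. If also $R>H(S)$, the rate is admissible for $\varepsilon>e^{-b}$ and not for $\varepsilon<e^{-b}$. Thus for general side channels the admissible rates can depend on $\varepsilon$.

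**Remark 1.** The scheme of [1], [2] adds a function of the key to the compressed source. In Corollary 1 b), every such scheme leaks at least $n\min\{R,R_{\mathcal A}\}-o(n)$, since the adversary can store a prefix of the pad. The optimal leakage is only logarithmic.

**Remark 2.** The key-rank condition comes from the maximum over plaintext distributions. Suppose $H(S)<R<R^*$, and use a source code with exponentially small error probability. The distribution $\pi$ of its output has exponentially small $\max_x\pi(x)$. By Theorem 1 and Property 1 b), the ordinary mutual information of the source tends to zero for every $\varphi$, whatever the key rank. So the equivalence of the two criteria at exactly zero leakage [1, Proposition 1 a)] does not extend to vanishing leakage.

## Appendix

### A. Proof of Property 1

We repeatedly bound a mutual information by the average divergence of the channel outputs from a fixed distribution.

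a) Erase $Y$ with probability $1-1/t$. This divides the information and every divergence in (1) by $t$.

b) We have $I(X;Y|Z)\le{\rm E}\,D(V_{ZKX}\|Q_Z)$. Now use (1) and ${\rm E}\max_kp(k|Z)=\rho(1)$.

c) Let $E$ be the indicator of the event $\pi(X)p(K|Z)\ge\gamma/\ell$. Then

$$\begin{aligned}I(X;Y|Z)&\le H(E)+I(X;Y|Z,E)\\&\le H(E)+{\rm E}\big[(1-E)D(V_{ZKX}\|Q_Z)\big]+{\rm E}\Big[E\log\frac1{\pi(X)}\Big].\end{aligned}$$

On $\{E=1\}$ we bounded the information by the entropy of $X$, and that by its cross-entropy with $\pi$. The middle term is at most $\gamma$ by (1).

Since $p(K|Z)\le1/G$, the event $E=1$ implies $G\le g_X$, where $g_x:=\ell\pi(x)/\gamma$. Hence $\Pr\{E=1\}\le\rho(\ell/\gamma)$, and the last term is at most

$$\sum_x\pi(x)\rho(g_x)\log\frac{\ell}{\gamma g_x}.$$

Terms with $g_x<1$ vanish. Rounding the other $g_x$ down proves the bound. The particular case is $\gamma=1$.

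d) Let $\pi$ and $Q_z$ be uniform on $[L]$. Let $V_{zkx}$ be the point mass at $x$ if $k$ has rank at most $g$, and $Q_z$ otherwise. The cost is at most $gL\log L$, and $I(X;Y|Z)\ge I(X;Y)$.

Conditioning on whether $G\le g$ gives the first bound. The law of $(X,Y)$ is at distance $\rho(g)(1-1/L)$ from the product of its marginals, so Pinsker's inequality gives the second. ∎

### B. Proof of Property 2

a) The upper bound is Property 1 c) with $\gamma=1$.

For the lower bound, let $g$ attain $\Psi$. Put $r=\rho(g)$ and $t=\log(e\ell/g)$, so that $\Psi=rt$. If $t<4$ the bound is trivial. Otherwise, Property 1 d) with $L=\lfloor e^{t-1}/t\rfloor$ gives

$$\Lambda\ge r\Big(t-3-\log\frac tr\Big)=\Psi-3r-r\log\Psi-2r\log\frac1r.\tag{4}$$

The right side is at least $\Psi-\log(1+\Psi)-4$.

b) Note that $\rho(g)/g$ is nonincreasing on the positive integers.

Suppose $\Psi\to0$, and fix $\gamma$. Then $\rho(\ell/\gamma)\le2\rho(\ell)/\gamma\le2\Psi/\gamma\to0$. The maximum in Property 1 c) is at most $\Psi+\rho(\ell/\gamma)\log(1/\gamma)$. Thus $\limsup\Lambda\le\gamma$, and $\gamma$ is arbitrary.

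Suppose instead that $\Psi\ge c>0$ along a subsequence. We may assume that $t\to\infty$ or that $t$ is bounded. In the first case $r\ge c/t$, so (4) gives $\Lambda\ge(1-o(1))\Psi$. In the second case $r$ is bounded away from zero. Property 1 d) with $L=2$ and $\min\{g,\lfloor\ell/2\rfloor\}$ in place of $g$ then gives $\Lambda\ge r^2/18$ for large $\ell$.

c) Define $w$ by $we^w=\ell$, so that $w=\log\ell-\log\log\ell+o(1)$. Property 1 d) with $g=1$ and $L=\lfloor e^w\rfloor$ gives $\Lambda\ge w-o(1)$.

For the upper bound, fix $z$ and the key that it determines, and drop both from the notation. Set

$$Q'=\Big(1-\frac1w\Big)\sum_x\pi(x)V_x+\frac1wQ,\qquad d_x=D(V_x\|Q').$$

Then

$$I(X;Y)\le\sum_x\pi(x)d_x,\qquad d_x\le D(V_x\|Q)+\log w,\qquad \pi(x)\le\frac{e^{-d_x}}{1-1/w}.$$

By the second inequality and (1), at most $\ell/(w-1-\log w)$ plaintexts have $d_x>w-1$. By the third and $ye^{-y}\le1/e$, each of them satisfies $\pi(x)(d_x-w+1)\le e^{-w}/(1-1/w)$. Therefore

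$$I(X;Y)\le w-1+\frac{w}{(w-1-\log w)(1-1/w)}=w+o(1).\qquad∎$$

### C. Proof of Proposition 1

We use the following concentration inequality of Talagrand and Ledoux [18, Theorem 6.10]. Let $\xi_1,\xi_2,\dots$ be finitely many independent variables in $[0,1]$. If $f$ is convex and $\sigma$-Lipschitz in the Euclidean norm, then for $t>0$,

$$\Pr\{f(\xi)>{\rm E}f(\xi)+t\}\le e^{-t^2/(2\sigma^2)}.\tag{5}$$

Our assumptions imply $L^2\le N$. Fix a set $\mathcal P$ of $L$ plaintexts. A *test* is a function $T:\mathcal P\times[N]\to[0,1]$ such that the numbers $t_x:=\max_cT(x,c)$ satisfy $\sum_xt_x\le1$. Let $\mathcal V$ be the set of families $(V_{kx})_{k\in\mathcal K,x\in\mathcal P}$ of distributions on $[N]$ with $\sum_{k,x}D(V_{kx}\|u)\le\ell'$. Both the set of tests and $\mathcal V$ are convex and compact. For a test $T$, put

$$\xi_k=\sum_{x}T(x,\Phi_k(x)),\qquad F_z=\sum_kp(k|z)\xi_k,$$
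$$b_z(T)=\max_{V\in\mathcal V}\sum_{k,x,c}p(k|z)V_{kx}(c)T(x,c).$$

The variables $\xi_k$ are independent and lie in $[0,1]$.

*Step 1: One test and one observation.* We claim that

$$\Pr\{F_z>b_z(T)+\eta\}\le\eta^2e^{-\ell}.\tag{6}$$

Suppose that this event $A$ has larger probability. Let $V_{kx}$ be the law of $\Phi_k(x)$ given $A$.

Let $\mathcal J$ be any set of at most $L$ pairs $(k,x)$. Prescribed values of $(\Phi_k(x))_{(k,x)\in\mathcal J}$ have unconditional probability at most $\prod_{0\le j<|\mathcal J|}(N-j)^{-1}\le eN^{-|\mathcal J|}$. Given $A$, the joint entropy of these variables is therefore at least $|\mathcal J|\log N-\ell'$. By subadditivity of entropy,

$$\sum_{(k,x)\in\mathcal J}D(V_{kx}\|u)\le\ell'.\tag{7}$$

The weights $w_{kx}=p(k|z)t_x$ sum to at most one. Replace $V_{kx}$ by $u$ whenever $w_{kx}\le1/L$. Fewer than $L$ pairs are left unchanged, so the new family lies in $\mathcal V$ by (7). By (2), (7) and the inequalities of Pinsker and Cauchy–Schwarz, the replacement changes $\sum_{k,x,c}p(k|z)V_{kx}(c)T(x,c)$ by at most

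$$\sum_{w_{kx}\le1/L}w_{kx}\sqrt{D(V_{kx}\|u)/2}\le\sqrt{\ell'/(2L)}\le\eta.$$

Hence ${\rm E}[F_z|A]\le b_z(T)+\eta$, which contradicts the definition of $A$.

*Step 2: One test and all sets of observations.* Call $B\subseteq\mathcal Z$ *large* if $p_Z(B)\ge\eta e^{-\ell}$. Write $p(k|B)=\Pr\{K=k|Z\in B\}$. Let $\tilde p_B(k)$ equal $p(k|B)$ if this is at most $e^{-h}$, and zero otherwise. Let $\beta(B)=1-\sum_k\tilde p_B(k)$ be the deleted mass. Define

$$f_T(\xi)=\max_{B\text{ large}}\Big\{\sum_k\tilde p_B(k)\xi_k-\sum_zp(z|B)b_z(T)\Big\}.$$

Since $\xi_k\ge0$ and $F_z-b_z(T)\le1$,

$$f_T\le\max_{B\text{ large}}\sum_zp(z|B)\big(F_z-b_z(T)\big)\le\eta+\frac{p_Z\{z:F_z>b_z(T)+\eta\}}{\eta e^{-\ell}}.$$

By (6), ${\rm E}f_T\le2\eta$.

The function $f_T$ is a maximum of affine functions whose gradients satisfy $\|\tilde p_B\|_2^2\le e^{-h}$. It is therefore convex and $e^{-h/2}$-Lipschitz, however many sets $B$ there are. By (5),

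$$\Pr\{f_T>3\eta\}\le\exp(-\eta^2e^h/2)=\exp(-N\nu^7/2).\tag{8}$$

*Step 3: All tests.* Consider the pairs $(\mathcal P,T)$ in which every value of $T$ is a multiple of $\eta/L$. Their number is at most $N^L(1+L/\eta)^{LN}\le\exp(N\nu^6)$. By (8), with probability at least $1-e^{-N}$ all of them satisfy $f_T\le3\eta$. Fix a cipher for which this holds.

Rounding an arbitrary test down to this grid lowers each $\xi_k$ by at most $\eta$ and does not increase $b_z$. Thus for all $\mathcal P$, all tests $T$ and all large $B$,

$$\sum_kp(k|B)\xi_k-\sum_zp(z|B)b_z(T)\le\beta(B)+4\eta.\tag{9}$$

*Step 4: The ideal attack.* Fix $\mathcal P$ and a large $B$. Let $P_x$ be the law of $\Phi_K(x)$ given $Z\in B$. For $(V_z)_{z\in B}\in\mathcal V^B$, put $\tilde P_x=\sum_{z,k}p(z|B)p(k|z)V_{zkx}$. Then (9) reads

$$\max_T\ \min_{(V_z)}\ \sum_{x,c}T(x,c)\big(P_x(c)-\tilde P_x(c)\big)\le\beta(B)+4\eta.$$

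The expression is affine in each of the two variables. By the minimax theorem, a single choice of $(V_z)$ works for all $T$. Taking for $T$ the indicator of a set of ciphertexts for one plaintext gives

$$d_{\rm V}(P_x,\tilde P_x)\le\beta(B)+4\eta\qquad\text{for all }x\in\mathcal P.$$

Given $\varphi$, make this choice on each large cell $B=\varphi^{-1}(m)$, and put $V_{zkx}=u$ on the other cells. Those cells have total probability at most $\eta$. The sum of $p_Z(B)\beta(B)$ over the large cells is at most $\Theta(h)$. Averaging over the cells proves the proposition. ∎

### D. Proof of Theorem 2

*Part a).* In this proof $L:=\lceil\ell^3\rceil$ and $\ell_1:=\ell-\ell^{2/3}$. We call a loss *negligible* if it is $O(\ell^{-1/3}\log^2\ell)$ with an absolute constant.

By Property 1 a) and c), $\Lambda(\ell)-\Lambda(\ell_1)$ is negligible. Take $\pi$ and an ideal attack with budget $\ell_1$ such that $I(X;Y|Z)\ge\Lambda(\ell_1)-1/\ell$. We simplify this attack and then carry it out on $\Phi$. By adding keys of probability zero, we may assume $|\mathcal K|\ge L$.

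*Step 1: Few plaintexts.* Keep the $L-1$ most likely plaintexts. Merge the others into one symbol, whose output distributions are the $\pi$-averages of theirs. By convexity, (1) still holds. Each merged plaintext has $\pi(x)\le1/L$, so the information lost is at most

$$\sum_{x\text{ merged}}\pi(x)\,{\rm E}\,D(V_{ZKx}\|Q_Z)\le\ell/L.$$

We may thus assume $X\in[L]$, adding unused symbols if necessary. Define the *score*

$$s_z(x,y)=\log\big[(1-1/L)\,p(x|y,z)+L^{-2}\big]\in[-2\log L,\,0],$$

where $p(\cdot|y,z)$ is any distribution if $(y,z)$ has probability zero. Then $\sum_xe^{s_z(x,y)}=1$, and

$$H(X)+{\rm E}\,s_Z(X,Y)\ge I(X;Y|Z)-2/L.$$

In a real attack, any function $s$ with $\sum_xe^{s(x,m,c)}=1$ gives

$$I(X;C|M)\ge H(X)+{\rm E}\,s(X,M,C).\tag{10}$$

It therefore suffices to reproduce the expected score with negligible loss. From now on the score functions are fixed. Changing a distribution by $d$ in total variation changes an expected score by at most $2d\log L$.

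*Step 2: Few keys.* For each $z$, list the keys by rank as $k_1(z),k_2(z),\dots$. Write $p_j(z)$ and $V_{zjx}$ for their probabilities and output distributions. For $j>L$, replace $V_{zjx}$ by $Q_z$. Since $p_j(z)\le1/L$ for these $j$, the law of $(X,Y)$ given $z$ changes by at most $\sqrt{\ell/(2L)}$.

Next replace $Q_z$, both as the reference and as the output distribution for $j>L$, by

$$(1-L^{-2})Q_z+L^{-4}\sum_{j,x\le L}V_{zjx}.$$

This changes the law by at most $L^{-2}$. We now have

$$\sum_{j,x\le L}D(V_{zjx}\|Q_z)\le\ell_1+2,\qquad V_{zjx}\le L^4Q_z.\tag{11}$$

Call $(Q_z,(V_{zjx})_{j,x\le L},s_z)$ the *strategy* of $z$.

*Step 3: Few strategies.* Put $\alpha=\ell^{-1/2}$. For $j\le L$, round $p_j(z)$ to zero if it is below $\alpha/L$, and otherwise round it down to a power of $1-\alpha$. This removes mass at most $2\alpha$. Group the values of $z$ into classes by their rounded vectors.

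A rounded vector is nonincreasing, and its entries come from a set of $O(\alpha^{-1}\log\ell)$ values. It is determined by how often each value occurs. Hence there are at most $\exp(O(\ell^{1/2}\log^2\ell))$ classes.

Within a class, the vectors $(p_j(z))_{j\le L}$ differ by at most $4\alpha$ in the 1-norm. So the expected score of a fixed strategy varies by at most $8\alpha\log L$ over the class. Give each class the strategy of its member with the highest expected score. The loss is negligible.

*Step 4: Labels for ciphertexts.* Choose distinct plaintexts $a_1,\dots,a_L\in[N]$ uniformly at random, and let the real plaintext be $a_X$. A *clash* is an equality $\Phi_k(a_x)=\Phi_{k'}(a_{x'})$ with $x\ne x'$ and $k,k'\in\{k_1(Z),\dots,k_L(Z),K\}$. Since each $\Phi_{k'}$ is injective, the probability of a clash is at most

$$(L+1)^2L^2/(N-1)=O(\ell^{-2}).$$

Fix $z$, and let $(Q,(V_{jx}),s)$ be the strategy of its class. Put

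$$\mathcal C_z=\{\Phi_{k_j(z)}(a_x):\ j,x\le L\}.$$

If the first $L$ keys have no clash, each $c\in\mathcal C_z$ comes from exactly one $x$, though possibly from several $j$. Among $Q$ and these $V_{jx}$, let $V_c$ be a distribution with the largest mean of $s(x,\cdot)$. If they do have a clash, put $V_c=Q$. In both cases (11) gives $\sum_cD(V_c\|Q)\le\ell_1+2$.

*Step 5: Storing the labels.* Put $t=\ell-\frac12\ell^{2/3}$. For each class, draw $\lceil\ell e^t\rceil$ independent tables $y:\mathcal C\to\mathcal Y$, with entries i.i.d. according to the $Q$ of that class. The total number of tables is at most $e^\ell$.

On observing $z$, the adversary goes through the tables of its class. It accepts a table with probability $\min\{1,e^{-t}\Gamma\}$, where

$$\Gamma=\prod_{c\in\mathcal C_z}\frac{V_c(y(c))}{Q(y(c))}.$$

It stores the name $M$ of the first accepted table, or of the first table of the class if none is accepted.

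For $B\ge1$ and $0<r\le B$,

$$r\log^2r\le(2+\log B)(r\log r-r+1).$$

For $r=e^{-v}\le1$ this follows from $v^2\le2(e^v-1-v)$. For $r=e^v\ge1$ it follows from $(2+v)e^{-v}\ge2-v$. Apply it with $r=V_c/Q$ and $B=L^4$, and average over $Q$. Under $\prod_cV_c$, the variable $\log\Gamma$ then has mean at most $\ell_1+2$ and variance at most $(2+4\log L)(\ell_1+2)$. By Chebyshev's inequality, it exceeds $t$ with probability $\zeta=O(\ell^{-1/3}\log\ell)$.

Each table is accepted with probability at least $(1-\zeta)e^{-t}$, so all are rejected with probability at most $e^{-(1-\zeta)\ell}$. On $\mathcal C_z$, the law of an accepted table is proportional to $\min\{\prod_cV_c,\ e^t\prod_cQ\}$. This law is within distance $\zeta$ of $\prod_cV_c$. Outside $\mathcal C_z$, the entries still have law $Q$.

*Step 6: The score attained.* The name $M$ identifies the class and the table $y$. Use the score $s(x,y(C))$ in (10). Condition on $a_1,\dots,a_L$ and on $(Z,K,X)=(z,k,x)$, and suppose there is no clash. Up to the errors in Step 5, there are two cases.

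- If $C\in\mathcal C_z$, then $C$ was assigned to this same $x$, and $y(C)$ has law $V_C$. By the choice of $V_C$, the mean score is at least that of the strategy, whatever the rank of $k$.
- If $C\notin\mathcal C_z$, then $k$ has rank greater than $L$, and $y(C)$ has law $Q$, as in the strategy.

Thus the expected score is reproduced with negligible loss. The plaintexts, the tables and the acceptance coins are independent of $(K,Z,X)$. We can therefore fix them without lowering the expected score. This gives a map $\varphi$ and a plaintext distribution with

$$I(X;C|M)\ge\Lambda(\ell)-O(\ell^{-1/3}\log^2\ell),$$

which proves a) for $\ell\ge\ell_0$.

*Part b).* Let $\varphi$ attain $\theta$, and let $X$ be uniform on $[N]$. Let $E$ be the indicator of $p_{K|M}(K|M)>e^s/N$. Given $M$ and $E=1$, at most $Ne^{-s}$ keys are possible. Since $(K,C)$ determines $X$, we get $I(X;C|M,E=1)\ge s$. Hence

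$$I(X;C|M)\ge I(X;C|M,E)-H(E)\ge s\theta-h_2(\theta).\qquad∎$$

### E. Proofs of Corollaries 1 and 2

*Corollary 1.* We use two known facts on the one helper problem with helper rate $R_{\mathcal A}>0$.

- If $R<R_{\rm AKW}(R_{\mathcal A})$, the probability of recovering $K^n$ from $M$ and a rate-$R$ encoding of $K^n$ is exponentially small, uniformly over all codes [6].
- If $R>R_{\rm AKW}(R_{\mathcal A})$, then for all large $n$ some $\varphi$ gives $H(K^n|M)\le nR$ [3], [4].

Assign the keys at random to $\lceil2e^{nR}\rceil$ bins. A decoder that looks in the bin for a key of posterior probability above $e^{-nR}$ succeeds with probability at least $\Theta_n(nR)/2$, for the best $\varphi$. By the first fact at a slightly larger rate, $\Theta_n(nR)$ is exponentially small for $R<R_{\rm AKW}$.

For $R>R_{\rm AKW}$, the second fact at a slightly smaller rate and Markov's inequality show that $\Theta_n(nR)$ is bounded away from zero. Hence $R^*=R_{\rm AKW}$. By Theorem 2 b), the leakage grows linearly at all larger rates.

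If $H(K|Z)>0$, then $\rho_n(1)=({\rm E}\max_kp(k|Z))^n$ is exponentially small. Property 1 b) gives $\bar\Lambda=0$, and Theorem 3 b) gives part a).

If $H(K|Z)=0$, then $R_{\rm AKW}\ge H(K)-R_{\mathcal A}$, because $I(K;U)\le I(Z;U)$. Part b) follows from Property 2 c) and Theorem 3. ∎

*Corollary 2.* Each value of $M$ has at most $e^h$ keys of posterior probability above $e^{-h}$. Hence $\Theta_n(h)\le e^{\ell+h}2^{-n}$, and so $R<R^*$. By Theorem 3 a), it remains to evaluate $\Lambda_n$.

Let $p$ be the crossover probability. Keys are ranked by their Hamming distance from $Z^n$. Uniformly over $1\le g\le n/\log n$,

$$\rho_n(g)=(1-p)^n\Big(1+\frac{(g-1)p}{1-p}\Big)=(1+o(1))\frac{e^{-b}}{\log n}.$$

Property 1 d) with $g=1$ and $L=\lfloor\ell/\log\ell\rfloor$ gives $\liminf_n\Lambda_n\ge e^{-b}$.

Now fix $\gamma$. For large $n$, a key of rank at most $\ell/\gamma$ differs from $Z^n$ in at most two places. Hence $\rho_n(\ell/\gamma)=O((\log\log n)^2/\log n)$. In Property 1 c), the terms with $g>n/\log n$ have a logarithmic factor $O(\log\log n)$ and tend to zero. The other terms are at most $e^{-b}+o(1)$. Thus $\limsup_n\Lambda_n\le e^{-b}+\gamma$, and $\gamma$ is arbitrary. ∎

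## References

[1] Y. Oohama and B. Santoso, "Strong converse theorem for source encryption under side-channel attacks," arXiv:2201.11670, 2022.

[2] B. Santoso and Y. Oohama, "Information theoretic security for Shannon cipher system under side-channel attacks," *Entropy*, vol. 21, no. 5, 469, 2019. Preprint version: arXiv:1801.02563.

[3] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inf. Theory*, vol. 21, no. 6, 1975.

[4] A. D. Wyner, "On source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 21, no. 3, 1975.

[5] S. Watanabe and Y. Oohama, "Privacy amplification theorem for bounded storage eavesdropper," in *Proc. IEEE ITW*, 2012.

[6] Y. Oohama, "Exponential strong converse for one helper source coding problem," *Entropy*, vol. 21, no. 6, 567, 2019.

[7] Y. Oohama and B. Santoso, "Universal source encryption under side-channel attacks," in *Proc. IEEE ISIT*, 2024.

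[8] Y. Oohama and B. Santoso, "A framework of secure source coding using mutual information security criterion: Universal coding, strong converse theorem," arXiv:2605.04720, 2026.

[9] F.-X. Standaert, T. G. Malkin, and M. Yung, "A unified framework for the analysis of side-channel key recovery attacks," in *Proc. EUROCRYPT*, 2009.

[10] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. Syst. Sci.*, vol. 52, no. 1, 1996.

[11] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, vol. 13, no. 1, 2000.

[12] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, no. 2, 1988.

[13] Y. Dodis and A. Smith, "Entropic security and the encryption of high entropy messages," in *Proc. TCC*, 2005.

[14] L. Trevisan and S. Vadhan, "Extracting randomness from samplable distributions," in *Proc. FOCS*, 2000.

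[15] Y.-K. Liu, "Privacy amplification in the isolated qubits model," arXiv:1410.3918, 2014.

[16] B. Chazelle, J. Kilian, R. Rubinfeld, and A. Tal, "The Bloomier filter: An efficient data structure for static support lookup tables," in *Proc. SODA*, 2004.

[17] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
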